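# A Superposition Theorem for Kronecker Flows: Exact Representation at Sharp Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A Kronecker flow generates a random weight matrix by applying one invertible map to every column of a noise matrix and another to every row. This sharing makes the flow scalable, and it raises the question of which dependencies are lost. We show that three layers lose none. Every fully supported density is generated exactly by a column layer, a row layer and a column layer, and only the row map depends on the target. For tensors of order $k$ we determine all orders of layers with this property. The shortest have $2k-1$ layers. In particular, every fully supported density on $\mathbb R^{2^k}$ is encoded by a single homeomorphism of the plane. The proof extends the Oxtoby–Ulam theorem to many points moved by one map. The exact layers cannot in general be Lipschitz, but smooth flows of the same depth approach the optimal variational and PAC-Bayes bounds. With standard normal noise, shorter flows leave a KL gap linear in the length of an axis. Elementwise scaling of the noise lowers the depth needed for approximation to $k$, but not the depth needed for exactness.

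## 1 Introduction

Variational inference and PAC-Bayes learning both search for a distribution over the weights of a neural network, and both pay for the dependencies that their family of distributions cannot express. For factorized Gaussians this cost has been measured and can be substantial (Pitas, 2020; Ujváry et al., 2023). Huang et al. (2020) proposed the *Kronecker flow* as a scalable remedy. It replaces the two factors of a Kronecker product by nonlinear invertible maps, one shared by all columns of a weight matrix and one shared by all rows. They obtained tighter PAC-Bayes bounds with it, and they observed that sharing already restricts the linear version of the model. They left open what the nonlinear version can represent.

The usual universality theorems for normalizing flows do not answer this question. Triangular maps represent every density exactly (Bogachev et al., 2005), but their last component is a function of all the variables. Coupling flows are universal approximators (Teshima et al., 2020), and three affine couplings suffice in Wasserstein distance (Koehler et al., 2021), but their conditioners read a constant fraction of the variables. Cai and Tai (2026) treat a nonlinear field shared by all pixels of an image, and obtain approximation with no bound on the depth. A Kronecker flow of fixed depth on $\mathbb R^{n\times p}$ consists of a few maps of $n$ or $p$ variables, so one might expect it to reach a very small set of densities on $np$ variables.

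Kolmogorov's superposition theorem (Kolmogorov, 1957) shows that such counting can mislead for continuous functions. We prove a counterpart for distributions, in which every layer is invertible, every map is shared and no auxiliary variable is used. Our contributions are as follows.

1. We extend the homeomorphic measures theorem of Oxtoby and Ulam (1941) to configurations of points that are all moved by the same homeomorphism (Theorem 1).
2. We deduce that three layers for matrices, and $2k-1$ layers for tensors of order $k$, generate every fully supported density exactly. All maps but one are independent of the target (Theorem 2).
3. We show that smooth flows of this depth have the same optimal evidence and PAC-Bayes bounds as unrestricted distributions. With elementwise scaling of the noise, $k$ layers suffice for this (Theorem 4 and Corollary 5).
4. We prove matching lower bounds (Theorem 6). Together these results classify every order of layers, for weak approximation, for approximation in total variation and KL, and for exact representation (Corollary 7).

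To our knowledge, these are the first exact representation theorem and the first sharp depth bounds for Kronecker flows.

## 2 Background

We consider tensors of shape $n_1\times\dots\times n_k$, with $k\ge2$ and every $n_a\ge2$. We identify them with points of $\mathbb R^N$, where $N=\prod_a n_a$. We write $\gamma$ for the standard Gaussian measure on $\mathbb R^N$, $F_*\mu$ for a pushforward, $[m]=\{1,\dots,m\}$, and $|\cdot|$ for the maximum norm. Total variation, $\mathrm{TV}$, is half the $L^1$ distance.

A measure is *fully supported* if every nonempty open set has positive mass. We call a probability measure *admissible* if it is fully supported and has a Lebesgue density.

### 2.1 Variational and PAC-Bayes objectives

After standardizing the weights, a Gaussian prior becomes $\gamma$. Up to constants, the negative evidence lower bound and the bound of Catoni (2007) both have the form

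$$
\mathbb E_q[V]+D_{\mathrm{KL}}(q\|\gamma)=D_{\mathrm{KL}}(q\|\pi)-\log Z,\qquad \pi=Z^{-1}e^{-V}\gamma. \tag{1}
$$

Here $V$ is the negative log-likelihood or a multiple of the empirical risk. The cost of restricting $q$ to a family is therefore the infimum of $D_{\mathrm{KL}}(q\|\pi)$ over that family. The posterior $\pi$ is admissible whenever $V$ is finite and $Z<\infty$. This includes the discontinuous zero-one risk.

### 2.2 Sweeps and schedules

An *$a$-fiber* of a tensor is obtained by fixing every index except the $a$-th. An *$a$-slice* is obtained by fixing only the $a$-th index. For a homeomorphism $g$ of $\mathbb R^{n_a}$, the *sweep* $S_a[g]$ applies $g$ to every $a$-fiber. A *schedule* is a word $w=(a_1,\dots,a_L)$ in the axes, and a Kronecker flow with this schedule is a map

$$
F=S_{a_L}[g_L]\circ\dots\circ S_{a_1}[g_1].
$$

The flow is *smooth* if every $g_t$ is a $C^\infty$ diffeomorphism. The nonlinear flow of Huang et al. (2020) has $k=2$ and schedule $(1,2)$.

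With *standard noise*, the flow generates $F_*\gamma$. With *scaled noise*, each entry of the Gaussian input is first multiplied by its own positive parameter. Huang et al. (2020) introduced this scaling for their linear model.

**Definition 1.** A schedule is *complete* if every axis occurs in it. A position $h$ is a *hub* if every axis other than $a_h$ occurs both before and after position $h$.

The shortest complete schedules have length $k$. The shortest schedules with a hub, such as $(1,\dots,k,\dots,1)$, have length $2k-1$. This pattern is familiar from the networks of Beneš (1965), which permute a finite grid using a separately chosen permutation on each fiber.

### 2.3 Homeomorphic measures

Let $I=(0,1)$. Applying the normal distribution function to every entry takes $\mathbb R^N$ to $I^N$, takes $\gamma$ to Lebesgue measure, and conjugates sweeps to sweeps. We use these *quantile coordinates* whenever they are convenient.

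Let $\mathcal H_d$ be the group of homeomorphisms of $[0,1]^d$ that fix the boundary pointwise, and put $\|g\|=\sup_x|g(x)-x|$. Oxtoby and Ulam (1941) proved that any two non-atomic, fully supported probability measures on $I^d$ are related by an element of $\mathcal H_d$.

We write $W_\infty(\mu,\nu)$ for the infimum of all $r$ such that some coupling $(X,Y)$ of $\mu$ and $\nu$ has $|X-Y|\le r$ almost surely. On a unit cube it is at most $1$.

## 3 Exact representation

### 3.1 Moving many points with one map

A sweep sees a tensor as a configuration $x=(x_1,\dots,x_m)$ of $m$ points of $I^d$, and it moves all of them by the same map. For a measure $\mu$ on $(I^d)^m$, let $g\mu$ be its image under $x\mapsto(g(x_1),\dots,g(x_m))$.

This action preserves the dependence between the points. For instance, independent points stay independent. The Oxtoby–Ulam theorem therefore fails for $m\ge2$. We show that it is restored at the opposite extreme, where each point reveals its own index and the whole configuration.

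**Definition 2.** A measure on $(I^d)^m$ is *separated* if it is carried by a Borel set $G$ such that $(x,i)\mapsto x_i$ is injective on $G\times[m]$.

**Theorem 1.** *Let $d\ge2$ and $m\ge1$. Let $\mu$ and $\nu$ be non-atomic, fully supported, separated probability measures on $(I^d)^m$. For every $\varepsilon>W_\infty(\mu,\nu)$ there is $g\in\mathcal H_d$ with $g\mu=\nu$ and $\|g\|<\varepsilon$.*

Every measure is separated when $m=1$, so this contains the classical theorem for $d\ge2$.

See Appendix A for the proof. By separation, different parts of the measure occupy disjoint compact subsets of $I^d$, up to a small mass. One homeomorphism can steer these subsets independently, which gives an approximate solution. We then correct the source and the target in turn, following the alternating scheme of Oxtoby and Ulam, so that the limit remains invertible.

### 3.2 The superposition theorem

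**Theorem 2.** *Let the schedule $w$ have a hub at position $h$. There are homeomorphisms $g_t$, $t\ne h$, depending only on the shape and on $w$, with the following property. For any admissible $\mu$ and $\nu$ there is a homeomorphism $g_h$ such that $F_*\mu=\nu$.*

*If admissible measures $\nu_j$ converge weakly to $\nu$, their hub maps can be chosen to converge locally uniformly to $g_h$.*

*If all the maps may depend on $\mu$ and $\nu$, then $F_*\mu=\nu$ can be achieved for any two non-atomic, fully supported probability measures.*

For matrices, the proof provides one homeomorphism $e$ of $\mathbb R^n$ such that every admissible law on $\mathbb R^{n\times p}$ has the form

$$
\nu=\big(S_1[e^{-1}]\circ S_2[g]\circ S_1[e]\big)_*\gamma
$$

for some homeomorphism $g$ of $\mathbb R^p$. The maps $e$ and $g$ play the roles of Kolmogorov's inner and outer functions. For the shape $2\times\dots\times2$, the flow has $2\log_2N-1$ layers, and the target enters through one homeomorphism of the plane.

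Homeomorphisms preserve full support and the absence of atoms. The last statement of the theorem therefore says that these flows generate exactly the same laws from $\gamma$ as arbitrary homeomorphisms of $\mathbb R^N$.

The proof is in Appendix B. The sweeps before the hub make the source separated, and the inverses of the sweeps after the hub do the same for the target. Theorem 1 joins the two. The idea of giving each fiber a code for the whole input before applying a shared map resembles the contextual mappings of Yun et al. (2020). Their codes distinguish finitely many grid points and yield approximation. Ours distinguish almost all inputs and are computed by homeomorphisms.

**Limitation of Lipschitz layers.** As in Kolmogorov's theorem, exactness requires irregular maps.

**Proposition 3.** *There is a positive continuous density on $\mathbb R^N$ that is not the density of $F_*\gamma$ for any Kronecker flow $F$, of any depth, whose maps $g_t$ are locally Lipschitz.*

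The proof, in Appendix E, is a counting argument of the kind used by Vitushkin (1954) and by Kolmogorov and Tikhomirov (1959).

## 4 Smooth flows and optimal bounds

Training a flow requires the log-determinants of its layers, which the maps of Theorem 2 need not have. We next show that smooth flows come arbitrarily close to any target, without additional depth.

**Theorem 4.** *Assume that $w$ has a hub and the noise is standard, or that $w$ is complete and the noise is scaled. For every probability density $\rho\in L^2(\gamma)$ there are smooth Kronecker flows with schedule $w$ whose laws $q_j$ satisfy $dq_j/d\gamma\to\rho$ in $L^2(\gamma)$.*

The construction, in Appendix C, generates the leading digits of all entries inside one fiber and then distributes them along the other axes. Koehler et al. (2021) used digit encodings to obtain Wasserstein approximation. Our decoding preserves the reference measure, which gives convergence of the densities. Diagonal scalings single out the generating fiber, and they are the only job of the layers before the hub.

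**Corollary 5.** *Under either assumption of Theorem 4, the laws $q$ of smooth Kronecker flows have the following properties.*

1. *They are dense in total variation among all laws with a density.*
2. *If $V\in L^2(\gamma)$ is bounded below, then $\inf_qD_{\mathrm{KL}}(q\|\pi)=0$ in (1).*
3. *For a bounded loss, any continuous function of the empirical risk of $q$ and of $D_{\mathrm{KL}}(q\|\gamma)$ has the same infimum over these laws as over all laws with finite KL divergence.*

The last statement covers the McAllester and Catoni bounds used by Huang et al. (2020). To include dependence between the layers of a network, one arranges all its weights in a single tensor, padded with unused entries if necessary.

## 5 Schedules without a hub

If $w$ has no hub, then it splits as

$$
w=w'w'',\quad\text{with an axis } b \text{ absent from } w' \text{ and an axis } a\ne b \text{ absent from } w''. \tag{2}
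$$

Indeed, if some axis $a$ never occurs, take $w'$ to be empty. Otherwise, let $b$ be the last axis to make its first appearance, and cut just before that appearance. This position is not a hub, so some other axis $a$ never occurs after it.

The dependence between $a$-slices is thus fixed at a time when the $b$-slices are still independent. The following theorem turns this into lower bounds.

**Theorem 6.** *Let $w$ have no hub, and let $a$ be as in (2).*

1. *There is a law $\nu$ with continuous density and $\frac12\le d\nu/d\gamma\le\frac32$ that no flow with schedule $w$ generates. This remains true with scaled noise, and with a different homeomorphism on every fiber.*
2. *There is a law $\pi$ with bounded $\log(d\pi/d\gamma)$ such that every Kronecker flow $F$ with schedule $w$ satisfies*

$$
\mathrm{TV}(F_*\gamma,\pi)\ge c,\qquad D_{\mathrm{KL}}(F_*\gamma\|\pi)\ge2c^2\lfloor n_a/2\rfloor,
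$$

*where $c>0$ is an absolute constant.*

The target in the second statement is simple. Choose one entry from each $a$-slice and pair these entries up. In (1), let $V$ be $\log9$ times the number of pairs whose two entries lie in different Gaussian quartiles.

The proof, in Appendix D, attaches a holomorphic function to each pair of slices. For the target this function has a simple zero. For the flow, sharing forces it to be an $n_b$-th power.

**Corollary 7.** *The conditions in the table are necessary and sufficient. The minimal number of layers is given in parentheses.*

| Requirement | Standard noise | Scaled noise |
|---|---|---|
| Weak approximation of every law | complete ($k$) | complete ($k$) |
| TV approximation of every density | hub ($2k-1$) | complete ($k$) |
| Zero KL gap for every $V$ as in Corollary 5 | hub ($2k-1$) | complete ($k$) |
| Exact generation of every admissible law | hub ($2k-1$) | hub ($2k-1$) |

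*Proof.* If an axis never occurs, its slices remain independent, and independence passes to weak limits. Completeness is therefore necessary in every row. Appendix B shows that it suffices in the first row. The other entries follow from Theorem 2, Corollary 5 and Theorem 6. ∎

The table clarifies the role of elementwise scaling. With it, the two-layer flow with unrestricted smooth maps has no variational gap. Without it, the gap can grow linearly with the width, however expressive the two maps are.

## 6 Conclusion

We have determined which schedules make Kronecker flows universal. Sharing maps across rows and columns excludes no fully supported density once there are three layers, and the whole target can be placed in the middle map. For tensors, the same holds precisely when the schedule has a hub.

These results concern representation by unrestricted fiber maps. They give no bounds on network size, conditioning or optimization. They also do not remove restrictions imposed on the fiber maps themselves, such as volume preservation (Draxler et al., 2024). We do not know whether exact generation at the sharp depth is possible with layers that preserve Lebesgue null sets.

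## A Transport by a shared homeomorphism

Section A.1 proves three lemmas, and Section A.2 combines them. Throughout, $d\ge2$. The group $\mathcal H_d$ is complete for the metric

$$
\mathrm{dist}(g,g')=\sup|g-g'|+\sup|g^{-1}-g'^{-1}|.
$$

For fixed $g$, uniform continuity of $g^{-1}$ gives $\mathrm{dist}(ug,g)\to0$ as $\|u\|\to0$. We also have $\|g^{-1}\|=\|g\|$ and $\|gg'\|\le\|g\|+\|g'\|$.

### A.1 Approximate transport

**Lemma 8.** *Let $\lambda$ be a finite Borel measure on $I^d$, and let $K_1,\dots,K_s\subset I^d$ be disjoint compact sets. Let $z_1,\dots,z_s\in[0,1]^d$ satisfy $|x-z_l|<\varepsilon$ for all $x\in K_l$. For every $\eta>0$ there are $u\in\mathcal H_d$ and compact sets $K_l'\subset K_l$ such that*

$$
\|u\|<\varepsilon,\qquad \sum_l\lambda(K_l\setminus K_l')<\eta,\qquad |u(x)-z_l|<\eta\ \text{ for } x\in K_l'.
$$

*Proof.* Choose $\delta>0$ smaller than the distances between the $K_l$, and such that $|x-z_l|<\varepsilon-3\delta$ on $K_l$. Cut the cube by $\lambda$-null coordinate hyperplanes into open boxes of diameter less than $\delta$. Each box meets at most one $K_l$.

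For each box $B$ that meets some $K_l$, choose $x_B\in B$, and choose $y_B\in I^d$ within $\min(\delta,\eta/2)$ of $z_l$. Make these choices so that all coordinates of all chosen points are distinct. Then $|x_B-y_B|<\varepsilon-\delta$.

We move the points $x_B$ to the points $y_B$ one coordinate at a time. At step $i$, the current points lie on distinct lines parallel to the $i$-th axis, because $d\ge2$. On each such line, take the increasing piecewise linear homeomorphism of $[0,1]$, with one break point, that makes the required move. Interpolate it linearly to the identity across a thin tube around the line, keeping the tubes disjoint. This defines $v_i\in\mathcal H_d$, which changes only coordinate $i$, and by less than $\varepsilon-\delta$. Hence $v=v_d\cdots v_1$ satisfies $v(x_B)=y_B$ and $\|v\|<\varepsilon-\delta$.

Choose closed boxes $B'\subset B$ with $\sum_B\lambda(B\setminus B')<\eta$. Let $v_0\in\mathcal H_d$ be a radial contraction towards $x_B$ inside each $B$, and the identity elsewhere. Make it strong enough that $v(v_0(B'))$ lies within $\eta/2$ of $y_B$. Since $\|v_0\|<\delta$, we can take $u=vv_0$ and $K_l'=K_l\cap\bigcup_BB'$. ∎

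**Lemma 9.** *Let $\mu$ be a non-atomic, separated probability measure on $(I^d)^m$, and let $\nu$ be a probability measure on the same space with $W_\infty(\mu,\nu)<\varepsilon$. Then there are $u_j\in\mathcal H_d$ with $\|u_j\|<\varepsilon$ and $u_j\mu\to\nu$ weakly.*

*Proof.* Take a coupling $(X,Y)$ with $|X-Y|\le\varepsilon'<\varepsilon$, and fix $0<\eta<\varepsilon-\varepsilon'$. Round $Y$ to a variable $Y'$ with finitely many values $z^1,\dots,z^s$, so that $|Y-Y'|\le\eta$. Put $B_l=\{x:|x-z^l|\le\varepsilon'+\eta\}$.

Let $A$ be a cell of the finite partition generated by the $B_l$. Since $\mu$ is non-atomic, $A$ splits into Borel pieces of masses $\mathbb P(X\in A,\,Y'=z^l)$, $l\in[s]$. The $l$-th mass is zero unless $A\subset B_l$. Collecting the pieces gives disjoint Borel sets $A_l\subset B_l$ with $\mu(A_l)=\mathbb P(Y'=z^l)$.

Let $G$ be as in Definition 2. Choose compact sets $C_l\subset A_l\cap G$ with $\sum_l\mu(A_l\setminus C_l)<\eta$. By separation, the $sm$ compact sets

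$$
K_{l,i}=\{x_i:x\in C_l\}\subset I^d
$$

are pairwise disjoint. Apply Lemma 8 to these sets, with destinations $z^l_i$ and with $\lambda$ the sum of the $m$ marginals of $\mu$.

We obtain $u$ with $\|u\|<\varepsilon$. Outside a set of $\mu$-mass $2\eta$, each $x\in A_l$ satisfies $|u(x_i)-z_i^l|<\eta$ for all $i$. The Prokhorov distance between $u\mu$ and $\nu$ is therefore at most $3\eta$. Let $\eta\to0$. ∎

The next lemma is standard. We use Strassen's theorem (Strassen, 1965) in the following form: if $\alpha(A)\le\beta(A^r)$ for every closed set $A$, where $A^r$ is its closed $r$-neighborhood, then $W_\infty(\alpha,\beta)\le r$.

**Lemma 10.** *If probability measures $\mu_j$ on a closed cube converge weakly to a fully supported $\nu$, then $W_\infty(\mu_j,\nu)\to0$.*

*Proof.* Fix $r>0$. By compactness, all open balls of radius $r$ centered in the cube have $\nu$-mass at least some $\theta>0$. For large $j$, convergence in the Prokhorov metric gives $\mu_j(A)\le\nu(A^r)+\theta$ for all closed $A$.

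Suppose that $A$ is nonempty and that $A^{3r}$ is not the whole cube. By connectedness, some point is at distance exactly $2r$ from $A$. The open $r$-ball around it lies in $A^{3r}\setminus A^r$, so $\mu_j(A)\le\nu(A^{3r})$. This inequality is trivial for the remaining sets $A$. Hence $W_\infty(\mu_j,\nu)\le3r$. ∎

### A.2 Proof of Theorem 1

The action of $\mathcal H_d$ preserves the class of non-atomic, fully supported, separated measures. For $\alpha,\beta$ in this class, Lemmas 9 and 10 give the following statement.

$(*)$ If $W_\infty(\alpha,\beta)<\delta$, then for every $\delta'>0$ there is $u\in\mathcal H_d$ with $\|u\|<\delta$ and $W_\infty(u\alpha,\beta)<\delta'$.

Fix $\varepsilon_0$ with $W_\infty(\mu,\nu)<\varepsilon_0<\varepsilon$, and put $\theta=(\varepsilon-\varepsilon_0)/2$. For $f\in\mathcal H_d$ and $j\ge1$, choose $\delta_j(f)\in(0,2^{-j})$ such that $\|u\|<\delta_j(f)$ implies $\mathrm{dist}(uf,f)<2^{-j}\theta$. We construct $f_j,f_j'\in\mathcal H_d$ with

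$$
W_\infty(f_j\mu,f_j'\nu)<\delta_j(f_j'). \tag{3}
$$

Let $f_1'$ be the identity. By $(*)$, there is $f_1$ with $\|f_1\|<\varepsilon_0$ that satisfies (3).

Given (3), apply $(*)$ to move $f_j'\nu$. This gives $f_{j+1}'=uf_j'$ with

$$
\mathrm{dist}(f_{j+1}',f_j')<2^{-j}\theta,\qquad W_\infty(f_j\mu,f_{j+1}'\nu)<\delta_j(f_j).
$$

Next apply $(*)$ to move $f_j\mu$. This gives $f_{j+1}$ with $\mathrm{dist}(f_{j+1},f_j)<2^{-j}\theta$ such that (3) holds for $j+1$. In each application, the requested accuracy depends only on a map that has already been chosen.

Both sequences are Cauchy, so they converge to some $f,f'\in\mathcal H_d$. By (3), $f\mu=f'\nu$. Thus $g=f'^{-1}f$ satisfies $g\mu=\nu$ and $\|g\|<\varepsilon_0+2\theta=\varepsilon$. ∎

## B The superposition theorem

We work in quantile coordinates. We obtain the fixed maps by a Baire category argument, as Kahane (1975) did for Kolmogorov's inner functions.

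### B.1 Encoders

**Lemma 11.** *Let $n\ge2$, and let $\lambda$ be a finite Borel measure on $I^n$. There are $e\in\mathcal H_n$ and a Borel set $G$ of full $\lambda$-measure such that $(x,i)\mapsto e(x)_i$ is injective on $G\times[n]$.*

*Proof.* For an integer $r\ge1$, let $\mathcal O_r$ be the set of $e\in\mathcal H_n$ for which there is a compact $K\subset I^n$ with $\lambda(K^c)<2^{-r}$ and

$$
e(x)_i\ne e(y)_j\quad\text{whenever } x,y\in K \text{ and } \big(i\ne j \text{ or } |x-y|\ge1/r\big).
$$

The quadruples $(x,i,y,j)$ in this condition form a compact set, so $\mathcal O_r$ is open.

To see that it is dense, fix $e\in\mathcal H_n$ and $\varepsilon>0$. Choose disjoint compact sets $K_1,\dots,K_s\subset I^n$ that miss less than $2^{-r-1}$ of the mass, with $\operatorname{diam}K_l<1/r$ and $\operatorname{diam}e(K_l)<\varepsilon/2$. Choose $z_l$ within $\varepsilon/2$ of $e(K_l)$, so that all $sn$ coordinates of these points are distinct.

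Apply Lemma 8 to the measure $e_*\lambda$ and the sets $e(K_l)$. Take $\eta$ smaller than $2^{-r-1}$ and than half the least gap between those coordinates. The resulting $u$ has $\|u\|<\varepsilon$, and $ue\in\mathcal O_r$.

By Baire's theorem, some $e$ lies in every $\mathcal O_r$, with compact sets $K^{(r)}$. The set $G=\liminf_rK^{(r)}$ has full measure by the Borel–Cantelli lemma. If $x,y\in G$ and $e(x)_i=e(y)_j$, then $i=j$ and $|x-y|<1/r$ for all large $r$. ∎

**Lemma 12.** *Fix an axis $a$, an ordering $b_1,\dots,b_{k-1}$ of the other axes, and a finite Borel measure $\lambda$ on $I^N$. There is a Kronecker flow $E$ with schedule $(b_1,\dots,b_{k-1})$ such that, for every $\mu\ll\lambda$, the measure $E_*\mu$ is separated when a tensor is viewed as the configuration of its $a$-fibers.*

*Proof.* Let $E_0$ be the identity. Given $E_{t-1}$, apply Lemma 11 to the sum of the marginals of $(E_{t-1})_*\lambda$ on all $b_t$-fibers. This gives $e_t$ and $G_t$. Set $E_t=S_{b_t}[e_t]\circ E_{t-1}$, and finally $E=E_{k-1}$.

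Let $G$ be the set of $x$ such that, for every $t$, all $b_t$-fibers of $E_{t-1}(x)$ lie in $G_t$. It is a Borel set of full $\lambda$-measure.

For $x\in G$, the value of a single entry of $E_t(x)$ determines the $b_t$-index of that entry and the $b_t$-fiber of $E_{t-1}(x)$ through it. Apply this for $t=k-1$, then to each recovered entry for $t=k-2$, and so on. The value of one entry of $E(x)$ thus determines its indices along $b_1,\dots,b_{k-1}$ and the whole $a$-slice of $x$ through it.

An $a$-fiber has one entry in every $a$-slice. So the value of an $a$-fiber of $E(x)$ determines the position of that fiber and all of $x$. The Borel set $E(G)$ therefore satisfies Definition 2. ∎

### B.2 Proof of Theorem 2

Let $a=a_h$. For every other axis, keep one occurrence before $h$ and one after $h$, and use the identity in the remaining layers outside the hub.

Let $\lambda$ be Lebesgue measure. Let $E$ be the flow of Lemma 12 for the order of the axes before $h$. Let $E'$ be the flow of Lemma 12 for the reverse of their order after $h$. If these orders agree, take $E'=E$. For every $g\in\mathcal H_{n_a}$, the map

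$$
F=E'^{-1}\circ S_a[g]\circ E
$$

is a Kronecker flow with schedule $w$.

If $\mu$ and $\nu$ are admissible, then $E_*\mu$ and $E'_*\nu$ are non-atomic, fully supported and separated. Theorem 1 gives $g$ with $g(E_*\mu)=E'_*\nu$. This means that $F_*\mu=\nu$.

If $\nu_j\to\nu$ weakly, then $W_\infty(E'_*\nu_j,E'_*\nu)\to0$ by Lemma 10. Theorem 1 gives $u_j$ with $u_j(E'_*\nu)=E'_*\nu_j$ and $\|u_j\|\to0$. The hub maps $u_jg$ converge uniformly to $g$, which is locally uniform convergence in the original coordinates.

For general non-atomic, fully supported measures, use $\lambda=\mu+\nu$ instead. ∎

**Weak approximation.** Given a complete schedule, keep one occurrence of each axis, and let $a$ be the last one kept. Use Lemma 12 for the first $k-1$ sweeps and Lemma 9, with $\varepsilon=2$, for the last sweep. The resulting laws approximate any given law weakly, as claimed in Corollary 7.

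## C Smooth approximation

### C.1 Two facts about diffeomorphisms

Let $n\ge2$. We use the following facts.

**(F1)** Let $r$ be a smooth positive probability density on $I^n$ that equals $1$ outside a compact subset. Then a compactly supported $C^\infty$ diffeomorphism of $I^n$ pushes Lebesgue measure to $r\,dx$. This is the compactly supported form of the theorem of Moser (1965).

**(F2)** Partition $I^n$ into a grid of equal cubes. Every permutation of the cubes is induced, up to null sets, by a measure-preserving map that is a limit in measure of compactly supported, volume-preserving $C^\infty$ diffeomorphisms.

Fact (F2) is contained in Brenier and Gangbo (2003), and we recall the reason. It suffices to exchange two adjacent cubes, which a half-turn of their union does. Write this union as $R\times Q$, where $R$ is a rectangle centered at the origin. Let $\kappa$ be the gauge of a smooth, centrally symmetric convex body that fills most of $R$. The flow of $\nabla^\perp\kappa^2$ has the same period on all nonzero orbits, and it equals $y\mapsto-y$ at half that period. Multiply the field by a cutoff in $\kappa$ supported in $(0,1)$, and by a cutoff on $Q$. The result is smooth, compactly supported and divergence-free, and it still performs the half-turn outside a set of arbitrarily small measure.

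If measure-preserving maps converge in measure to a measure-preserving map, their composition operators converge strongly on $L^2$. These operators are isometries, so the convergence passes to finite compositions.

### C.2 Proof of Theorem 4

Relabel the axes so that the schedule contains $(1,\dots,k)$ as a subword. In the case of standard noise, choose this subword to start at the hub.

**Step 1: a flow that acts on selected fibers.** We work in quantile coordinates. By averaging over a fine grid, we may assume that $\rho$ is constant on the grid cubes of side $1/M$. Set $M_k=M$ and $M_{t-1}=M_t^{\,n_t}$ for $t=k,\dots,2$. Call a $t$-fiber *active* if its indices along the axes $t+1,\dots,k$ all equal $1$.

For $t\ge2$, let $\psi_t$ be a measure-preserving map of $I^{n_t}$ with the following property. For each integer $0\le l<M_{t-1}$, it sends the slab $\{y:\lfloor M_{t-1}y_1\rfloor=l\}$ onto the cube on which the numbers $\lfloor M_ty_i\rfloor$, $i\in[n_t]$, are the base-$M_t$ digits of $l$. The slab and the cube consist of equally many grid cubes of side $1/M_{t-1}$, so we may take $\psi_t$ as in (F2).

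Let $\psi$ apply $\psi_2,\dots,\psi_k$ in turn, each to its active fibers only. The first entries of the active $t$-fibers are exactly the entries of the active $(t-1)$-fibers. By induction, the grid cube of side $1/M$ containing $\psi(x)$ depends only on the single active $1$-fiber $x^\circ=(x_{i,1,\dots,1})_{i\in[n_1]}$. Hence

$$
\rho(\psi(x))=r(x^\circ)\quad\text{almost everywhere}
$$

for a bounded probability density $r$ on $I^{n_1}$.

Approximate $r$ in $L^2$ by a density $\tilde r$ as in (F1), and let $u_1$ be the corresponding diffeomorphism. For $t\ge2$, approximate $\psi_t$ by a diffeomorphism $u_t$ as in (F2). Define $\Psi$ like $\psi$, with $u_t$ in place of $\psi_t$. Let $F_\infty$ apply $u_1$ to $x^\circ$ and then apply $\Psi$.

Since $\Psi$ preserves volume, the density $\rho_\infty$ generated by $F_\infty$ satisfies $\rho_\infty(\Psi(x))=\tilde r(x^\circ)$. Therefore

$$
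\|\rho_\infty-\rho\|_2\le\|\tilde r-r\|_2+\|\rho\circ\psi-\rho\circ\Psi\|_2,
$$

and both terms can be made arbitrarily small. We now fix $u_1,\dots,u_k$.

**Step 2: restoring the sharing.** Return to Gaussian coordinates, in which each $u_t$ is a compactly supported diffeomorphism of $\mathbb R^{n_t}$. For $s\ge1$, let $D_t$ be the sweep of $\operatorname{diag}(1,s,\dots,s)$ along axis $t$. Define

$$
F_s=\big(S_k[u_k]D_k^{-1}\big)\cdots\big(S_2[u_2]D_2^{-1}\big)\,S_1[u_1]\,D_2\cdots D_k.
$$

Each bracket is a single smooth sweep. The maps $D_2,\dots,D_k$ commute, so the layers before the hub can apply them in any order. With scaled noise, we absorb them into the scales. Thus $F_s$ belongs to the required class in both cases.

Put $\Delta_t=D_{t+1}\cdots D_k$, with $\Delta_k$ the identity. Then $F_s$ applies the maps $\Delta_t^{-1}S_t[u_t]\Delta_t$ for $t=1,\dots,k$ in turn. Consider a $t$-fiber for which exactly $j$ of the indices along $t+1,\dots,k$ differ from $1$. On it, the $t$-th map is

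$$
y\mapsto s^{-j}u_t(s^jy). \tag{4}
$$

On active fibers this is $u_t$. On the other fibers it is the identity outside a ball of radius $O(1/s)$. Every intermediate law of $F_\infty$ has a density, so $\gamma(F_s\ne F_\infty)\to0$ as $s\to\infty$. The densities $\rho_s=d(F_{s*}\gamma)/d\gamma$ therefore converge to $\rho_\infty$ in $L^1(\gamma)$.

All the maps (4) are supported in one fixed ball, and their Jacobian determinants lie in one compact subset of $(0,\infty)$. They thus distort the Gaussian measure by a factor bounded independently of $s$. Hence the $\rho_s$ are uniformly bounded, and they converge to $\rho_\infty$ in $L^2(\gamma)$. ∎

### C.3 Proof of Corollary 5

Bounded densities are dense in $L^1(\gamma)$ among probability densities, which gives the first statement.

If $\rho_j\to\rho$ in $L^2(\gamma)$, then the functions $\rho_j\log\rho_j$ converge in measure and are uniformly integrable. So the KL divergences from $\gamma$ converge. We also have $\int\rho_jV\,d\gamma\to\int\rho V\,d\gamma$ for $V\in L^2(\gamma)$. Taking the bounded density $\rho=e^{-V}/Z$ and using (1) gives the second statement.

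For the third, let $\rho$ have finite KL divergence from $\gamma$. As $R\to\infty$, the normalized truncations of $\rho$ at level $R$ converge to $\rho$ in $L^1(\gamma)$. Their KL divergences converge by dominated convergence. Apply Theorem 4 to each truncation and take a diagonal sequence. Along it, both the KL divergence and the expectation of a bounded loss converge. ∎

## D Lower bounds on the depth

Split the schedule as in (2), and let $X$ be the tensor obtained after $w'$. The sweeps of $w'$ act within each $b$-slice, so the $b$-slices of $X$ are independent. The sweeps of $w''$ act by a homeomorphism within each $a$-slice. Any two distinct $a$-slices $U,U'$ of the output therefore have the form

$$
U=f(U_1,\dots,U_{n_b}),\qquad U'=f'(U_1',\dots,U_{n_b}'), \tag{5}
$$

where $f,f'$ are homeomorphisms and the pairs $(U_j,U_j')$ are independent. No $U_j'$ is almost surely constant, because $X$ has full support. All of this holds with scaled noise and unshared maps. With standard noise and shared maps, the pairs are also identically distributed.

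### D.1 Proof of the first statement of Theorem 6

We use the tensorization of conditional expectation operators, as in Witsenhausen (1975).

In quantile coordinates, let $\phi_0=1,\phi_1,\phi_2,\dots$ be the orthonormal cosine basis of $L^2(I^{N/n_a})$. It satisfies $|\phi_l|\le2^{N/2}$. Put $\sigma_l=2^{-(2N+2l+1)}$. Let $\nu$ have density

$$
1+\sum_{l\ge1}\sigma_l\,\phi_l(u)\phi_l(u'),
$$

where $u,u'$ are the first two $a$-slices. This function is continuous and takes values in $[\frac12,\frac32]$.

Consider the operator $T\phi=\mathbb E[\phi(U')\mid U]$. Under $\nu$, the operator $T^*T$ is compact. Its eigenvalues on the functions of mean zero are exactly the $\sigma_l^2$, $l\ge1$. Each of these is an odd power of $1/4$.

Suppose that (5) holds under $\nu$. Separating the first pair from the others shows that $T^*T$ is unitarily equivalent to $A_1\otimes A_2$, by a unitary map that fixes the constants. Here each $A_i$ is a self-adjoint operator that fixes the constants and acts on a space of dimension at least two.

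Each $A_i$ is a restriction of $A_1\otimes A_2$, so it is compact and has an eigenfunction $\chi_i$ of mean zero. The functions $\chi_1\otimes1$ and $1\otimes\chi_2$ have mean zero, so both eigenvalues are odd powers of $1/4$. Then $\chi_1\otimes\chi_2$ is an eigenfunction of mean zero whose eigenvalue is an even power of $1/4$. This is a contradiction. ∎

### D.2 Proof of the second statement of Theorem 6

Let $P$ be the law of a pair of random variables, and let $Q$ be the product of its two marginals. Let $p,q$ be their densities with respect to a common dominating measure. The Hellinger transform (Le Cam, 1986) is

$$
H_P(z)=\int p^zq^{1-z},\qquad 0<\operatorname{Re}z<1,
$$

where the integrand is zero when $pq=0$. The integrand is bounded in modulus by $p+q$, so $H_P$ is holomorphic. It is unchanged when a homeomorphism is applied to either variable, and it is multiplicative over independent pairs.

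By (5), any two distinct $a$-slices of a Kronecker flow with standard noise satisfy

$$
H_P=\Gamma^{\,n_b} \tag{6}
$$

for a function $\Gamma$ that is holomorphic on the strip.

Now choose one entry in each of two slices. Let $P_0$ have density $3$ with respect to the Gaussian when these entries lie in the same quartile, and density $1/3$ otherwise. Both marginals of $P_0$ are Gaussian, so

$$
H_{P_0}(z)=\tfrac14\,3^z+\tfrac34\,3^{-z}=\tfrac{\sqrt3}{2}\cosh\!\big((z-\tfrac12)\log3\big).
$$

This function has a simple zero at $z_0=\frac12+\frac{i\pi}{2\log3}$, and no other zero in the closed disc $|z-z_0|\le\frac14$. Let $\theta>0$ be its minimum modulus on the boundary circle.

There is an absolute constant $C\ge1$ such that, on this circle,

$$
|p^zq^{1-z}-p_0^zq_0^{1-z}|\le C\big(|p-p_0|+|q-q_0|\big) \tag{7}
$$

for all $p,q,q_0\ge0$ and $p_0\in\{3q_0,q_0/3\}$. For $q_0=0$, this follows from $|p^zq^{1-z}|\le p+q$. Otherwise, homogeneity reduces it to $q_0=1$. If $|p-p_0|+|q-1|\le1/6$, it then follows from the mean value inequality. In the remaining case it follows again from $|p^zq^{1-z}|\le p+q$.

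The products of the marginals satisfy $\mathrm{TV}(Q,Q_0)\le2\,\mathrm{TV}(P,P_0)$. Integrating (7) thus gives $|H_P-H_{P_0}|\le6C\,\mathrm{TV}(P,P_0)$ on the circle. Put $c=\theta/(6C)$.

If $\mathrm{TV}(P,P_0)<c$, then Rouché's theorem says that $H_P$ has exactly one zero in the disc, counted with multiplicity. By (6), this count is a multiple of $n_b\ge2$. Hence $\mathrm{TV}(P,P_0)\ge c$.

Finally, group the $a$-slices into $\lfloor n_a/2\rfloor$ disjoint pairs. Let the target $\pi$ make these pairs independent, each with law $P_0$, and let any remaining slice be an independent standard Gaussian. This is the target described in Section 5. Marginalizing to one pair gives the TV bound.

Let $P_l$ be the law of the $l$-th pair under $F_*\gamma$. Superadditivity of the KL divergence against a product measure, followed by Pinsker's inequality, gives

$$
D_{\mathrm{KL}}(F_*\gamma\|\pi)\ge\sum_lD_{\mathrm{KL}}(P_l\|P_0)\ge2c^2\lfloor n_a/2\rfloor.\qquad∎
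$$

## E Proof of Proposition 3

We work in Gaussian coordinates. Let $B=[0,1]^N$ and $d=\max_an_a$, so that $d<N$. Define a pseudometric by

$$
D(\mu,\nu)=\sup\Big\{\int\phi\,d(\mu-\nu):\ \phi\text{ is 1-Lipschitz and vanishes outside } B\Big\}.
$$

For a schedule $w$ and positive integers $R,\Lambda$, let $\mathcal F_{w,R,\Lambda}$ consist of the flows with schedule $w$ that satisfy two conditions:

- Every trajectory through the layers that ends in $B$ stays in $[-R,R]^N$.
- Every $g_t$ is $\Lambda$-Lipschitz and bounded by $\Lambda$ on $[-R-1,R+1]^{n_{a_t}}$.

The layers are homeomorphisms, so every flow with locally Lipschitz maps belongs to one of these countably many classes. Below, $C$ denotes constants that depend on the class.

Suppose that the maps of two flows $F,F'$ in one class differ by at most a small $\delta$ on these boxes. If $F(x)$ or $F'(x)$ lies in $B$, then induction over the layers shows that the two trajectories stay within $C\delta<1$ of each other. Hence $D(F_*\gamma,F'_*\gamma)\le C\delta$.

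A bounded family of $\Lambda$-Lipschitz functions on a box of dimension at most $d$ has uniform $\delta$-covering number at most $\exp(C\delta^{-d})$ (Kolmogorov and Tikhomirov, 1959). So one class generates at most $\exp(C\delta^{-d})$ laws at mutual $D$-distance at least $\delta$.

Let $\mathcal U$ be the Banach space of continuous functions that vanish outside $B$ and have integral zero, with the uniform norm. For $u$ in a small open ball $\mathcal U_0$ around zero, the measure $\gamma+u\,dx$ has a positive continuous density. The $D$-distance between two such measures is at most the uniform distance between the functions.

Fix a ball inside $\mathcal U_0$, and a nonzero Lipschitz function $\chi\in\mathcal U$ whose norm is smaller than its radius. Divide $B$ into $M^N$ cubes $Q$, and let $\chi_Q$ be the copy of $\chi$ on $Q$ with the same height. For each sign vector $\sigma$, add $\sum_Q\sigma_Q\chi_Q$ to the center of the ball.

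By the Gilbert–Varshamov bound, there are $\exp(c_1M^N)$ sign vectors, with $c_1>0$, that pairwise differ in at least a quarter of their positions. For two of them, test against a constant multiple of $M^{-1}\sum_Q(\sigma_Q-\sigma_Q')\chi_Q$. This shows that the corresponding laws are at $D$-distance at least $c_2/M$, where $c_2>0$ does not depend on $M$.

Since $d<N$, letting $M\to\infty$ shows that the laws generated by one class cannot be dense in this ball. Each class therefore accounts for a nowhere dense subset of $\mathcal U_0$. By Baire's theorem, some $u\in\mathcal U_0$ lies in none of these subsets, and $\gamma+u\,dx$ has the required density. ∎
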